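\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Solvability conditions for scalable global state synchronization of discrete-time multi-input agents with unknown input saturation via linear protocols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which discrete-time agents can be globally synchronized by a scale-free, collaborative, linear time-invariant protocol. The protocol reads the actuator outputs, but knows only that each actuator characteristic is monotone, with slope at most one and positive gain at the origin. Switch on the inputs one after another, and list the unit-circle modes that each input makes controllable. For stabilizable, detectable, at most weakly unstable agents, we construct a protocol whenever, in some ordering, each input adds every root of unity at most twice and every other eigenvalue at most once. Conversely, if the input matrix has full column rank, such an ordering must exist for each eigenvalue separately. The condition is therefore exact when at most one conjugate pair of eigenvalues has Jordan blocks larger than these bounds. This covers all multi-input integrator agents, for which the longest chain that $m$ inputs can synchronize has length exactly $2m$. If the actuator efficiencies may also vary in time, both bounds become one, and the condition is exact with no restriction on the Jordan structure. For an exactly known saturation, our condition is sufficient but not necessary.
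\end{abstract}

\section{Introduction}

The agents of a multi-agent system (MAS) act through actuators that saturate. Global synchronization then requires the agents to be at most weakly unstable, that is, to have no eigenvalue outside the closed unit disc. For neutrally stable and double-integrator agents, static protocols were given in \cite{meng,yangmeng} under restrictions on the graph. \emph{Scale-free} protocols, which are designed without knowing the graph or the number of agents, were developed in \cite{liu20,liu22} by exchanging protocol variables over the network. These protocols are nonlinear in general, and linear only for special agents. Our starting point is the paper of Liu, Saberi and Stoorvogel \cite{source}. It gives a linear scale-free protocol for discrete-time double integrators, in which every agent feeds its saturated input back into its protocol and one root agent applies no input.

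The question behind these designs is for which agents a linear protocol exists at all. The following is known about stabilizing a single system in continuous time.
\begin{enumerate}
\item Nonlinear bounded feedback globally stabilizes every stabilizable, at most weakly unstable system \cite{teel,ssy}.
\item Saturated linear state feedback cannot globally stabilize a single-input chain of three or more integrators \cite{fuller,sy}. It can stabilize certain systems containing a double integrator \cite{tyan}, as well as a single repeated pair of imaginary poles \cite{chitour}.
\item With several inputs the Jordan structure does not decide the matter. Yang, Stoorvogel and Saberi \cite{yss} give a multi-input triple integrator that is globally stabilized by linear feedback.
\end{enumerate}

We are not aware of a necessary and sufficient condition for multi-input systems. In this paper we obtain such conditions for the protocol class of \cite{source}, under the requirement that the design be independent of the actuator characteristics as well as of the graph. The contributions are as follows.
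\begin{itemize}
\item We construct a linear protocol for every stabilizable, detectable, at most weakly unstable agent whose inputs have an \emph{admissible ordering} (Theorem~\ref{thm1}). With $m$ inputs this allows Jordan blocks of size up to $2m$. No root agent is selected, and the characteristics may differ between agents. In particular, the problem of \cite{source} is solved for all these agents.
\item For input matrices of full column rank, we prove a converse that covers linear protocols of every order (Theorem~\ref{thm2}). Suppose that no ordering is admissible at some eigenvalue. Then any protocol that works without saturation sustains a periodic oscillation for some bounded characteristics that equal the identity near the origin.
\item The two results give an exact condition when at most one conjugate pair of eigenvalues has \emph{oversized} Jordan blocks (Definition~\ref{def2}). For actuators with time-varying efficiency we obtain an exact condition without this restriction (Theorem~\ref{thm3}).
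\end{itemize}

Several tools come from earlier work. The communication structure is adapted from \cite{liu22,source}. Lemma~\ref{lem1} is a form of the classical inequality for monotone nonlinearities \cite{wb,zf} and extends \cite[Lemma~1]{source}. Fitting a nonlinearity to a sampled sinusoid, as in Lemma~\ref{lem3}, is an idea of Seiler and Carrasco \cite{sc}. Stability under independent reduction of the loop gains, which appears as an intermediate step, has been studied in decentralized integral control \cite{campo}.

\subsection*{Notations and definitions}
A matrix is Schur if its eigenvalues lie in the open unit disc. The unit circle is denoted by $\mathbb T$, and $\sat(s)=\sgn(s)\min(1,|s|)$. A sequence $d$ \emph{decays exponentially} if $|d(k)|\le C_0\theta^k$ for some $C_0$ and some $\theta<1$.

A weighted directed graph on $N$ nodes is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. Its Laplacian $L$ has entries $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. The set of such graphs that contain a directed spanning tree is $\mathbb G^N$. As in \cite{source}, agent $i$ knows a bound $D_{\rm in}(i)\ge\ell_{ii}$. The matrix
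\[
D=I-\diag\big(1+D_{\rm in}(i)\big)^{-1}L
\]
is row stochastic with positive diagonal. For a graph in $\mathbb G^N$, its eigenvalue $1$ is simple and its other eigenvalues lie in the open unit disc \cite{ren}.

\section{Problem formulation}

Consider $N$ agents
\begin{equation}\label{agent}
x_i(k+1)=Ax_i(k)+Bv_i(k),\qquad y_i(k)=Cx_i(k),
\end{equation}
where $x_i\in\R^n$ and $B$ has columns $b_1,\dots,b_m$. Full-state coupling is the case $C=I$. The actuator output $v_i\in\R^m$ depends on the command $u_i\in\R^m$ through
\begin{equation}\label{act}
v_{i,l}(k)=\rho_{i,l}(k)\,\sigma_{i,l}\big(u_{i,l}(k)\big),\qquad l=1,\dots,m.
\end{equation}
We call $\sigma_{i,l}$ the \emph{characteristic} of the actuator and $\rho_{i,l}$ its \emph{efficiency}.

\begin{definition}
$\Sigma$ is the set of nondecreasing functions $\sigma:\R\to\R$ with Lipschitz constant at most one, $\sigma(0)=0$ and $\liminf_{s\to0}\sigma(s)/s>0$. Its subset $\Sigma_0$ consists of the functions that are odd, bounded, piecewise linear, and equal to the identity near the origin.
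\end{definition}

Thus $\sat\in\Sigma_0$, and the ideal actuator $\sigma(s)=s$ belongs to $\Sigma$. Agent $i$ receives from the network the signals
\[
\zeta_i=\sum_{j=1}^Na_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_{j=1}^Na_{ij}(\xi_i-\xi_j).
\]
Following \cite{source}, a \emph{linear protocol} is a finite-dimensional system
\begin{equation}\label{class}
\begin{aligned}
x_{c,i}(k+1)&=A_{c,i}x_{c,i}(k)+B_{c,i}v_i(k)+C_{c,i}\zeta_i(k)+D_{c,i}\hat\zeta_i(k),\\
u_i(k)&=K_{c,i}x_{c,i}(k),\qquad \xi_i(k)=H_{c,i}x_{c,i}(k).
\end{aligned}
\end{equation}
It achieves \emph{global state synchronization} if $x_i(k)-x_j(k)\to0$ for all $i,j$ and all initial conditions of the agents and the protocols.

\begin{problem}\label{p1}
Let $\rho_{i,l}\equiv1$. Using only $(A,B,C)$ and the local bounds $D_{\rm in}(i)$, find a protocol \eqref{class} that achieves global state synchronization for every $N$, every graph in $\mathbb G^N$ and all $\sigma_{i,l}\in\Sigma$.
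\end{problem}

\begin{problem}\label{p2}
Find a protocol that does the same for all efficiencies with $\rho_{i,l}(k)\le1$ and $\inf_k\rho_{i,l}(k)>0$.
\end{problem}

Fixing $\sigma_{i,l}=\sat$ in Problem~\ref{p1} gives the problem of \cite{source}. The following standard conditions will turn out to be necessary.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable, $(C,A)$ is detectable, and the eigenvalues of $A$ lie in the closed unit disc.
\end{assumption}

Let $\cS=\{x:A^kx\to0\}$. For a set $J$ of inputs, define the $A$-invariant subspace
\[
\cV(J)=\cS+\operatorname{span}\{A^kb_j:\ j\in J,\ k\ge0\}.
\]
An ordering $j_1,\dots,j_m$ of the inputs gives subspaces $\cV_r=\cV(\{j_1,\dots,j_r\})$, with $\cV_0=\cS$. Let $\pi_r$ be the characteristic polynomial of $A$ on $\cV_r/\cV_{r-1}$, with $\pi_r=1$ if this quotient is zero. Under Assumption~\ref{ass} we have $\cV_m=\R^n$, and the roots of each $\pi_r$ lie on $\mathbb T$. For $\lambda\in\mathbb T$, set
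\[
c(\lambda)=\begin{cases}2&\text{if $\lambda$ is a root of unity},\\ 1&\text{otherwise}.\end{cases}
\]

\begin{definition}\label{def2}
An ordering is \emph{admissible at} $\lambda\in\mathbb T$ if $\lambda$ has multiplicity at most $c(\lambda)$ in every $\pi_r$. It is \emph{admissible} if this holds at every $\lambda\in\mathbb T$, and \emph{simple} if no $\pi_r$ has a multiple root. An eigenvalue $\lambda\in\mathbb T$ of $A$ is \emph{oversized} if it has a Jordan block of size larger than $c(\lambda)$.
\end{definition}

\begin{remark}\label{rem1}
The quotient $\cV_r/\cV_{r-1}$ is generated by one vector, so $\pi_r$ divides the minimal polynomial of $A$. Hence every ordering is admissible at an eigenvalue that is not oversized. Moreover, $\cV(J'\cup\{j\})/\cV(J')$ is a quotient of $\cV(J\cup\{j\})/\cV(J)$ when $J\subset J'$. An ordering of each kind can therefore be found greedily, if one exists, by appending at each step any input that respects the bounds.
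\end{remark}

\section{Protocol design}

Let Assumption~\ref{ass} hold, and number the inputs so that $1,\dots,m$ is an admissible ordering. Choose a basis adapted to $\cV_0\subset\dots\subset\cV_m$. Let $Z_rx$ be the block of coordinates of $x$ that belongs to $\cV_r/\cV_{r-1}$. Then
\begin{equation}\label{tri}
Z_r(Ax+Bv)=A_rZ_rx+\bar b_rv_r+\sum_{l>r}\big(A_{rl}Z_lx+\bar b_{rl}v_l\big),
\end{equation}
where $(A_r,\bar b_r)$ is controllable and $A_r$ has characteristic polynomial $\pi_r$.

To each $r$ with $\pi_r\ne1$ we attach a single-input model. Let $U$ be a real orthogonal matrix whose eigenvalues are the distinct roots of $\pi_r$, each taken once. Let $g$ be a unit vector such that $(U,g)$ is controllable. If $\pi_r$ has double roots, choose $M\ge1$ such that $\lambda^M=1$ for each of them. The model has state $w=(p,s_1,\dots,s_M)$, input $v$ and output $u$:
\begin{equation}\label{model}
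\begin{aligned}
p(k+1)&=Up(k)+gv(k),& u(k)&=s_M(k)-g\T Up(k),\\
s_1(k+1)&=u(k)-v(k),& s_{l+1}(k+1)&=s_l(k)\quad(1\le l<M).
\end{aligned}
\end{equation}
If $\pi_r$ has no double root, we take $M=0$, which means $w=p$ and $u=-g\T Up$. In both cases write the model as
\[
w(k+1)=\hat A_rw(k)+\hat b_rv(k),\qquad u(k)=\hat K_rw(k).
\]
The proof of Theorem~\ref{thm1} shows that there is a matrix $T_r$ of full row rank with
\begin{equation}\label{inter}
T_r\hat A_r=A_rT_r,\qquad T_r\hat b_r=\bar b_r.
\end{equation}
Complete $T_r$ by rows $T_r'$ to an invertible matrix $R_r=\left(\begin{smallmatrix}T_r\\T_r'\end{smallmatrix}\right)$. Finally, choose $F$ such that $A-FC$ is Schur.

\medskip
\noindent\rule{\linewidth}{0.8pt}\\
\textbf{Linear protocol}
\begin{equation}\label{prot}
\begin{aligned}
\hat x_i(k+1)&=(A-FC)\hat x_i(k)+\frac{F\big(\zeta_i(k)-C\hat\zeta_{i1}(k)\big)-A\hat\zeta_{i2}(k)}{1+D_{\rm in}(i)},\\
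\chi_i(k+1)&=A\chi_i(k)+Bv_i(k)+A\hat x_i(k),\\
\eta_{i,r}(k+1)&=T_r'\big(\hat A_rw_{i,r}(k)+\hat b_rv_{i,r}(k)\big),\\
u_{i,r}(k)&=\hat K_rw_{i,r}(k),\qquad w_{i,r}=R_r^{-1}\begin{pmatrix}Z_r\chi_i\\ \eta_{i,r}\end{pmatrix}.
\end{aligned}
\end{equation}
If $\pi_r=1$, then $u_{i,r}\equiv0$. The agents exchange $\xi_i=(\chi_i,\hat x_i)$, so that
\[
\hat\zeta_{i1}=\sum_ja_{ij}(\chi_i-\chi_j),\qquad \hat\zeta_{i2}=\sum_ja_{ij}(\hat x_i-\hat x_j).
\]
\noindent\rule{\linewidth}{0.8pt}

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass} hold. If the ordering is admissible, then protocol \eqref{prot} solves Problem~\ref{p1}. If the ordering is simple, it solves Problem~\ref{p2}. In both cases $x_i-x_j$ and $u_i$ decay exponentially along every solution.
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{lem1}
For $\sigma\in\Sigma$, let $\phi(s)=s-\sigma(s)$ and $\Psi(s)=\int_0^s\sigma(t)\phi'(t)\,dt$. Then $0\le\Psi(s)\le s^2$, and
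\[
\sigma(s)\big(\phi(s)-\phi(s')\big)\ge\Psi(s)-\Psi(s')\qquad\text{for all }s,s'\in\R.
\]
\end{lemma}

\begin{proof}
The function $\phi$ is Lipschitz with $0\le\phi'\le1$ almost everywhere, which gives the bounds on $\Psi$. The difference of the two sides of the inequality is $\int_{s'}^s(\sigma(s)-\sigma(t))\phi'(t)\,dt$. It is nonnegative because $\sigma$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem2}
Let $\sigma\in\Sigma$, let $d$ decay exponentially, and consider
\[
w(k+1)=\hat A_rw(k)+\hat b_rv(k)+d(k),\qquad u=\hat K_rw,\qquad v=\sigma(u).
\]
Then $w$, $u$ and $v$ decay exponentially for every $w(0)$. If $M=0$, the same holds for $v(k)=\rho(k)\sigma(u(k))$ with $\rho(k)\le1$ and $\inf_k\rho(k)>0$.
\end{lemma}

\begin{proof}
Let $d_p$ be the part of $d$ that enters the equation for $p$, and put
\[
\tilde p(k)=p(k)+\sum_{l\ge k}U^{k-l-1}d_p(l).
\]
Then $\tilde p-p$ decays exponentially, and $\tilde p(k+1)=U\tilde p(k)+gv(k)$. Hence
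\begin{equation}\label{en}
|\tilde p(k+1)|^2-|\tilde p(k)|^2=2v(k)\,g\T U\tilde p(k)+v(k)^2.
\end{equation}
Let $q=u-v$. By \eqref{model}, there is an exponentially decaying sequence $\varepsilon$ such that
\begin{equation}\label{out}
g\T U\tilde p(k)=q(k-M)-u(k)+\varepsilon(k),\qquad k\ge M,
\end{equation}
where the term $q(k-M)$ is omitted if $M=0$. Define
\[
V(k)=|\tilde p(k)|^2+2\sum_{l=1}^M\Psi\big(u(k-l)\big).
\]
For $M\ge1$, the right side of \eqref{en} equals
\[
-2v(k)\big(q(k)-q(k-M)\big)-v(k)^2+2v(k)\varepsilon(k),
\]
and Lemma~\ref{lem1} applies to its first term. For $M=0$, it equals $-2uv+v^2+2v\varepsilon$, and $uv\ge v^2$ even with a time-varying efficiency. In both cases
\begin{equation}\label{dV}
V(k+1)-V(k)\le-v(k)^2+2v(k)\varepsilon(k)\le-\tfrac12v(k)^2+2\varepsilon(k)^2.
\end{equation}
So $v$ is square summable. Since $\sigma$ is monotone and vanishes only at zero, $u(k)\to0$. The condition on $\sigma(s)/s$ then gives $|q(k)|\le|u(k)|\le C_1|v(k)|$ for large $k$.

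The pair $(g\T U,U)$ is observable, because $U$ is orthogonal and $(U,g)$ is controllable. With $h=\max(M,\dim p)$, the vector $\tilde p(k)$ is therefore a fixed linear function of $g\T U\tilde p(l)$ and $v(l)$ for $k\le l<k+h$. By \eqref{out} and $\Psi(s)\le s^2$, for large $k$,
\begin{equation}\label{Vb}
V(k)\le C_2\sum_{l=k-h}^{k+h-1}\big(v(l)^2+\varepsilon(l)^2\big).
\end{equation}
Let $E(k)=\sum_{l\ge k}v(l)^2$. Summing \eqref{dV} from $k$ to infinity and using \eqref{Vb}, we get
\[
E(k+h)\le E(k)\le C_3\big(E(k-h)-E(k+h)\big)+C_3\theta^k
\]
for some $\theta<1$. Thus $E(k+h)\le\frac{C_3}{1+C_3}E(k-h)+\theta^k$, and $E$ decays exponentially. So do $v$, $u$, $q$ and, by \eqref{Vb}, $\tilde p$. Each $s_l$ differs from a delayed copy of $q$ by an exponentially decaying sequence, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We first show that $T_r$ exists. Lemma~\ref{lem2}, with the ideal actuator and $d=0$, shows that $\hat A_r+\hat b_r\hat K_r$ is Schur. The characteristic polynomial $\hat\pi_r$ of $\hat A_r$ is $\det(zI-U)(z^M-1)$ if $M\ge1$, and $\det(zI-U)$ if $M=0$. All its roots lie on $\mathbb T$, so the stabilizable pair $(\hat A_r,\hat b_r)$ is controllable. Since the ordering is admissible, $\pi_r$ divides $\hat\pi_r$. Hence the rule $T_rf(\hat A_r)\hat b_r=f(A_r)\bar b_r$, for real polynomials $f$, defines a surjective linear map that satisfies \eqref{inter}.

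Next consider the network. Let $e_i=x_i-\chi_i$ and $\bar e=((I-D)\otimes I)e$. Then
\[
e_i(k+1)=Ae_i(k)-A\hat x_i(k),\qquad
\bar e_i(k+1)=A\bar e_i(k)-\frac{A\hat\zeta_{i2}(k)}{1+D_{\rm in}(i)},\qquad
C\bar e_i=\frac{\zeta_i-C\hat\zeta_{i1}}{1+D_{\rm in}(i)}.
\]
Therefore $\tilde e=\bar e-\hat x$ and $e$ satisfy
\[
\tilde e(k+1)=\big(I\otimes(A-FC)\big)\tilde e(k),\qquad e(k+1)=(D\otimes A)e(k)+(I\otimes A)\tilde e(k).
\]
Modulo the invariant subspace $\{e_1=\dots=e_N\}$, the matrix $D\otimes A$ is Schur. It follows that $e_i-e_j$, $\bar e_i$ and $\hat x_i$ decay exponentially, whatever the actuators do.

Fix $i$. We show by descending induction on $r$ that $Z_r\chi_i$, $u_{i,r}$ and $v_{i,r}$ decay exponentially. There is nothing to prove if $\pi_r=1$. Otherwise, \eqref{tri} and the induction hypothesis give
\[
Z_r\chi_i(k+1)=A_rZ_r\chi_i(k)+\bar b_rv_{i,r}(k)+d_r(k),
\]
where $d_r$ decays exponentially. By \eqref{inter} and \eqref{prot},
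\[
w_{i,r}(k+1)=\hat A_rw_{i,r}(k)+\hat b_rv_{i,r}(k)+R_r^{-1}\begin{pmatrix}d_r(k)\\0\end{pmatrix}.
\]
Lemma~\ref{lem2} completes the induction step. For a simple ordering every model has $M=0$, so the lemma also covers time-varying efficiencies.

The remaining coordinates of $\chi_i$ belong to $\cS$. They obey a Schur system with exponentially decaying input. Hence $\chi_i$ decays exponentially, and so does $x_i-x_j=e_i-e_j+\chi_i-\chi_j$.
\end{proof}

\section{Necessary conditions}

All obstructions already occur in the \emph{two-agent network} with $a_{21}=1$ and $a_{12}=0$. In the next theorem the two protocols may be different and of any order, and their states are not required to converge. In particular, it covers designs that switch off the root.

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold and let $B$ have full column rank. Suppose that a protocol \eqref{class} achieves global state synchronization in the two-agent network with ideal actuators.
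\begin{enumerate}
\item[(a)] If no ordering is admissible at some $\lambda\in\mathbb T$, then there are characteristics in $\Sigma_0$ and a solution, with $\rho_{i,l}\equiv1$, for which $v_2$ is periodic and $x_2-x_1\not\to0$.
\item[(b)] If no ordering is simple, then there are periodic efficiencies with values in $(0,1]$ and a solution, with $\sigma_{i,l}=\sat$, for which $x_2-x_1\not\to0$.
\end{enumerate}
\end{theorem}

We begin by reducing the network to one feedback loop. Start agent~1 and its protocol at zero, where they remain. Agent~2 and its protocol then form a system
\begin{equation}\label{loop}
X(k+1)=\cA X(k)+\cB v(k),\qquad u(k)=\cK X(k),
\end{equation}
with $u=u_2$ and $v=v_2$. If $X(0)$ is unobservable from $u$, then $v\equiv0$, and synchronization forces $x_2(0)\in\cS$. We may therefore factor out the unobservable subspace. From now on $(\cK,\cA)$ is observable, and $X\mapsto x_2+\cS$ is a well-defined linear map $\Pi$ into $\R^n/\cS$ with
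\begin{equation}\label{proj}
\Pi\cA=A\Pi,\qquad \Pi\cB=B\pmod{\cS}.
\end{equation}
Every solution of the reduced loop lifts to a solution of the network with the same $u$ and $v$.

Since $B$ is injective, $x_2\to0$ implies $v\to0$. With ideal actuators this gives $u\to0$ for every initial state, so $\cA+\cB\cK$ is Schur by observability. For any actuators allowed in Problem~\ref{p2}, $v\to0$ implies $u\to0$ and hence $X\to0$. It thus suffices to find a solution of \eqref{loop} that does not tend to zero, and that is periodic in case (a).

Let $\beta_l$ be the columns of $\cB$ and $K_l$ the rows of $\cK$. For $\kappa\in[0,1]^m$, put
\[
\cA_\kappa=\cA+\sum_{l=1}^m\kappa_l\beta_lK_l .
\]
If $\kappa_j=0$, let $\gamma(z)=K_j(zI-\cA_\kappa)^{-1}\beta_j$ be the transfer function seen by channel $j$. Then
\begin{equation}\label{det}
\det(zI-\cA_\kappa-t\beta_jK_j)=\det(zI-\cA_\kappa)\big(1-t\gamma(z)\big).
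\end{equation}
Call the loop \emph{oscillation-free} if \eqref{loop}, with $v_l=\sigma_l(u_l)$, has no nonzero periodic solution for any $\sigma_1,\dots,\sigma_m\in\Sigma_0$.

We will use the following interpolation fact. Let a finite subset of $\R^2$ be symmetric about the origin, and let all its chords have slopes in $(0,1]$. Then it lies on the graph of a function in $\Sigma_0$. Indeed, if $(s_0,t_0)$ is the point with the least positive abscissa, then $0<t_0\le s_0$. Use $\min(s,t_0)$ on $[0,s_0]$, interpolate linearly between the later points, continue by a constant, and extend as an odd function. If there is no such point, use $\sat$. In particular, along a periodic signal, any linear gain in $(0,1]$ is reproduced by a function in $\Sigma_0$.

\begin{lemma}\label{lem3}
Let $\kappa\in[0,1]^m$ with $\kappa_j=0$. Let $\omega$ be a $Q$-th root of unity that is not an eigenvalue of $\cA_\kappa$. If $1/\gamma(\omega)=\alpha+\mathrm i\tau$ with real $\alpha,\tau$ and
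\begin{equation}\label{phase}
2Q|\tau|<\min(\alpha,1-\alpha),
\end{equation}
then the loop is not oscillation-free.
\end{lemma}

\begin{proof}
The hypotheses persist under small changes of $\kappa$, so we may assume $\kappa_l>0$ for $l\ne j$. Write $\omega^ke^{\mathrm i\pi/(4Q)}=e^{\mathrm i\theta_k}$, and define the periodic sequence
\[
X(k)=\operatorname{Re}\big[(\omega I-\cA_\kappa)^{-1}\beta_j(\alpha+\mathrm i\tau)e^{\mathrm i\theta_k}\big].
\]
It solves \eqref{loop} with $v_l=\kappa_lu_l$ for $l\ne j$ and
\[
u_j(k)=\cos\theta_k,\qquad v_j(k)=\alpha\cos\theta_k-\tau\sin\theta_k.
\]
Consider all points $(\cos\theta,\ \alpha\cos\theta-\tau\sin\theta)$ with $\theta\in\frac{\pi}{4Q}+\frac\pi Q\mathbb Z$. They form a finite set that is symmetric about the origin and contains every pair $(u_j(k),v_j(k))$. For two such angles $\theta,\theta'$, the mean $\bar\theta=(\theta+\theta')/2$ is at distance at least $\pi/(4Q)$ from $\pi\mathbb Z$, so $|\cot\bar\theta|<2Q$. If the angles differ modulo $2\pi$, their cosines therefore differ, and the chord between the two points has slope $\alpha+\tau\cot\bar\theta$. This slope lies in $(0,1)$ by \eqref{phase}. The interpolation fact now supplies all $m$ characteristics.
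\end{proof}

\begin{lemma}\label{lem4}
Let the loop be oscillation-free, and let $\kappa\in[0,1]^m$ with $\kappa_j=0$. Then $\gamma$ has a pole of order at most $c(\lambda)$ at each $\lambda\in\mathbb T$.
\end{lemma}

\begin{proof}
If $\mu\in\mathbb T$ is not a root of unity, Dirichlet's approximation theorem gives arbitrarily large $Q$ and $Q$-th roots of unity $\omega=\mu e^{\mathrm i\delta}$ with $0<|\delta|\le2\pi/Q^2$. We call these the approximants of $\mu$.

We first show that $\cA_{\kappa'}$ is Schur for all $\kappa'\in(0,1]^m$. Suppose not. Start from $(1,\dots,1)$ and lower the gains to $\kappa'$ one at a time. When stability is first lost, the gain being lowered has a value $t\in(0,1)$, and there is an eigenvalue $\mu\in\mathbb T$. If $\mu$ is a root of unity, the linear loop has a nonzero periodic solution, and the interpolation fact gives a contradiction.

Otherwise, let $\gamma_0$ be the transfer function seen by the channel being lowered. The value of the characteristic polynomial at $\mu$ is affine in the gain of this channel. It is zero at gain $t$ and nonzero at gain $1$, hence nonzero at gain $0$. By \eqref{det}, $\gamma_0$ is analytic at $\mu$ with $\gamma_0(\mu)=1/t$. At the approximants of $\mu$ we get $1/\gamma_0(\omega)=t+O(Q^{-2})$. So \eqref{phase} holds for large $Q$, contradicting Lemma~\ref{lem3}.

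By continuity, $\cA_{\kappa'}$ has spectral radius at most one for all $\kappa'\in[0,1]^m$. Now let $\gamma$ have a pole of order $d\ge2$ at $\lambda$, so that
\[
\gamma(z)=a\,(z/\lambda-1)^{-d}\big(1+O(|z-\lambda|)\big),\qquad a\ne0.
\]
For each $\varsigma$ with $\varsigma^d=a$, Rouch\'e's theorem gives a root
\[
z=\lambda\big(1+t^{1/d}(\varsigma+o(1))\big),\qquad t\downarrow0,
\]
of $1-t\gamma$. By \eqref{det} these roots lie in the closed unit disc, so every $\varsigma$ has $\operatorname{Re}\varsigma\le0$. This forces $d=2$ and $a<0$. Consequently
\[
1/\gamma(\lambda e^{\mathrm i\delta})=\frac{\delta^2}{|a|}\big(1+O(\delta)\big).
\]
If $\lambda$ were not a root of unity, its approximants would give $0<\alpha\to0$ and $|\tau|=O(\alpha Q^{-2})$. For large $Q$ they are not eigenvalues of $\cA_\kappa$ and they satisfy \eqref{phase}, again contradicting Lemma~\ref{lem3}. So $\lambda$ is a root of unity and $d=2=c(\lambda)$.
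\end{proof}

Lemma~\ref{lem4} restricts only the transfer function from a channel to itself. The next lemma lets us pass to a whole column of the transfer matrix.

\begin{lemma}\label{lem5}
Let $G$ be a square matrix of rational functions, and let $\lambda\in\mathbb C$ and $c\ge0$. Suppose that, for every $s$, each $s\times s$ principal minor of $G$ has a pole of order at most $cs$ at $\lambda$. Then $G$ has a column in which every entry has a pole of order at most $c$ at $\lambda$.
\end{lemma}

\begin{proof}
For each nonzero entry $G_{lj}$, draw an edge $j\to l$ whose weight is the order of the pole of $G_{lj}$ at $\lambda$. A zero at $\lambda$ counts as a pole of negative order. Cycles are understood to be simple, and loops are allowed.

If the conclusion fails, every vertex has an outgoing edge of weight larger than $c$. Following such edges produces a cycle, so the largest mean weight $\mu$ of a cycle exceeds $c$. Let $\Gamma$ be a shortest cycle of mean weight $\mu$, and let $S$ be its vertex set.

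Expand the principal minor on $S$ over permutations. Each term has a pole of order at most $\mu|S|$. Equality requires all cycles of the permutation to have mean weight $\mu$. By the choice of $\Gamma$, the permutation is then a single cycle $\Gamma'$ through $S$.

Suppose $\Gamma'\ne\Gamma$. An edge of $\Gamma'$ that is not in $\Gamma$, together with a part of $\Gamma$, forms a cycle $\Gamma''$ shorter than $\Gamma$. Take the edges of $\Gamma$ and $\Gamma'$ with multiplicity, and remove those of $\Gamma''$. In what remains, every vertex has equal in-degree and out-degree, so the remaining edges split into cycles. These cycles and $\Gamma''$ each have mean weight at most $\mu$, while together they have mean weight $\mu$. Hence $\Gamma''$ has mean weight $\mu$, contrary to the choice of $\Gamma$.

Thus exactly one term has a pole of order $\mu|S|$, and it cannot be cancelled. Since $\mu|S|>c|S|$, this contradicts the hypothesis.
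\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
For a set $J$ of inputs, write $\cA_J=\cA+\sum_{l\in J}\beta_lK_l$. Let $\Pi_J$ be $\Pi$ followed by the projection onto $\R^n/\cV(J)$. By \eqref{proj},
\begin{equation}\label{projJ}
\Pi_J\cA_J=\Pi_J\cA=A\Pi_J,\qquad \Pi_J\beta_j=b_j+\cV(J).
\end{equation}

(a) Suppose that the loop is oscillation-free. Fix $\lambda\in\mathbb T$ and let $c=c(\lambda)$. We show that, for every proper subset $J$ of the inputs, there is $j\notin J$ such that $\lambda$ has multiplicity at most $c$ on $\cV(J\cup\{j\})/\cV(J)$. Starting from $J=\emptyset$, this produces an ordering that is admissible at $\lambda$, which proves (a).

Let
\[
G(z)=I-\big[K_l(zI-\cA_J)^{-1}\beta_j\big]_{l,j\notin J}.
\]
Its principal minor on a set $S$ equals $\det(zI-\cA_{J\cup S})/\det(zI-\cA_J)$. Close the channels in $S$ one at a time. By \eqref{det}, the minor is a product of $|S|$ factors of the form $1-\gamma$. By Lemma~\ref{lem4}, it has a pole of order at most $c|S|$ at $\lambda$. Lemma~\ref{lem5} now gives a column $j\notin J$ of $G$ with poles of order at most $c$ at $\lambda$.

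Let $\beta$ be the component of $\beta_j$ in the generalized eigenspace of $\cA_J$ at $\lambda$. The principal part of $K_l(zI-\cA_J)^{-1}\beta_j$ at $\lambda$ is
\[
\sum_{\nu\ge0}\frac{K_l(\cA_J-\lambda I)^\nu\beta}{(z-\lambda)^{\nu+1}}.
\]
Hence $K_l(\cA_J-\lambda I)^\nu\beta=0$ for all $l\notin J$ and $\nu\ge c$. Suppose $(\cA_J-\lambda I)^c\beta\ne0$. Then the last nonzero vector $(\cA_J-\lambda I)^\nu\beta$ is an eigenvector of $\cA_J$ that is annihilated by every $K_l$ with $l\notin J$. It is therefore an eigenvector of the Schur matrix $\cA+\cB\cK$ for $\lambda\in\mathbb T$, which is impossible.

So $(\cA_J-\lambda I)^c\beta=0$. By \eqref{projJ}, $(A-\lambda I)^c$ annihilates the component at $\lambda$ of $b_j+\cV(J)$. Since $b_j+\cV(J)$ generates $\cV(J\cup\{j\})/\cV(J)$, the multiplicity of $\lambda$ on this space is at most $c$.

(b) Suppose that every solution of \eqref{loop} tends to zero for $\sigma_l=\sat$ and all periodic efficiencies with values in $(0,1]$. We construct a simple ordering.

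Every finite product of matrices $\cA_\kappa$ with $\kappa\in(0,1]^m$ is Schur. Otherwise, moving all gains in the product continuously to one would give a product of spectral radius exactly one. The corresponding periodic linear loop has a bounded solution that does not tend to zero. After scaling, this solution satisfies $|u_l|\le1$ for all $l$, so it also solves the saturated loop, a contradiction. By continuity, all products from
\[
\mathcal M=\{\cA_\kappa:\kappa\in[0,1]^m\}
\]
have spectral radius at most one.

We use the following known result \cite{bw,elsner}; see also \cite[Chapter~2]{jungers}. If a bounded set of real matrices has no nontrivial common invariant subspace, and all its finite products have spectral radius at most one, then these products are uniformly bounded.

Take a maximal chain $0=W_0\subset W_1\subset\dots\subset W_s$ of common invariant subspaces of $\mathcal M$, ending with the whole space. By the quoted result, the powers of $\cA\in\mathcal M$ are bounded on each $W_{h+1}/W_h$. Let $J_h=\{j:\beta_j\in W_h\}$. The space $W_h$ is invariant under each $\beta_jK_j$, so $K_jW_h=0$ for $j\notin J_h$. Hence $\cA_{J_h}$ agrees on $W_h$ with the Schur matrix $\cA+\cB\cK$. All eigenvalues of $A$ on $\R^n/\cV(J_h)$ lie on $\mathbb T$, so \eqref{projJ} gives $\Pi_{J_h}W_h=0$.

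List first the inputs in $J_0$, then those in $J_1\setminus J_0$, and so on. For $j\in J_0$ we have $b_j\in\cS$, and the corresponding polynomial is $1$. Let $j\in J_{h+1}\setminus J_h$, and let $J\supset J_h$ be the set of inputs listed before $j$. Then $\Pi_JW_h=0$, so $\Pi_JW_{h+1}$ is a quotient of $W_{h+1}/W_h$. The powers of $A$ are therefore bounded on $\Pi_JW_{h+1}$. This space contains $b_j+\cV(J)$, and hence the cyclic space $\cV(J\cup\{j\})/\cV(J)$. A cyclic operator with bounded powers and spectrum on $\mathbb T$ has no multiple eigenvalue. The ordering is thus simple.
\end{proof}

Theorems~\ref{thm1} and~\ref{thm2} together give the solvability conditions.

\begin{theorem}\label{thm3}
Let $B$ have full column rank.
\begin{enumerate}
\item[(a)] If Problem~\ref{p1} is solvable, then Assumption~\ref{ass} holds, and for each $\lambda\in\mathbb T$ some ordering is admissible at $\lambda$. In particular, $\lambda$ has algebraic multiplicity at most $c(\lambda)m$ as an eigenvalue of $A$.
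\item[(b)] Suppose that the oversized eigenvalues of $A$ are contained in one set $\{\lambda,\bar\lambda\}$. Then Problem~\ref{p1} is solvable if and only if Assumption~\ref{ass} holds and an admissible ordering exists.
\item[(c)] For every $A$, Problem~\ref{p2} is solvable if and only if Assumption~\ref{ass} holds and a simple ordering exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the two-agent network with agent~1 at rest and $\sigma_{i,l}=\sat$. An uncontrollable mode of modulus at least one cannot be brought to zero. An unobservable mode of modulus at least one persists if the protocol of agent~2 starts at zero. A mode of modulus larger than one diverges from a large initial value, because $v_2$ is bounded. So Assumption~\ref{ass} is necessary for both problems.

A solution of either problem works with ideal actuators, so Theorem~\ref{thm2} applies. This gives the orderings in (a) and the necessity in (c). The multiplicity bound holds because $\pi_1\cdots\pi_m$ is the characteristic polynomial of $A$ on $\R^n/\cS$. In (b), an ordering that is admissible at $\lambda$ is admissible at $\bar\lambda$, since the $\pi_r$ are real. It is admissible at all other points by Remark~\ref{rem1}. Sufficiency in (b) and (c) is Theorem~\ref{thm1}.
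\end{proof}

\begin{remark}
If $A$ has an oversized eigenvalue $\lambda$, then for almost every $B$ each column generates a largest Jordan block at $\lambda$. In that case no input can come first in an ordering that is admissible at $\lambda$. Thus, for almost every $B$ of full column rank, Problem~\ref{p1} is solvable exactly when Assumption~\ref{ass} holds and $A$ has no oversized eigenvalue.
\end{remark}

\begin{remark}
The oscillation in Theorem~\ref{thm2}(a) can be scaled by any $a>0$, by replacing each $\sigma(s)$ with $a\sigma(s/a)$. For large $a$, the characteristics equal the identity on any prescribed bounded interval. For small $a$, continue them with slope one, beyond the range of the oscillation, until they reach $\pm1$. They are then uniformly as close to $\sat$ as desired, and the oscillation is correspondingly small.
\end{remark}

\section{Examples}

In this section $e_1,\dots,e_n$ are the standard basis vectors, and $\Lambda_n$ is the $n\times n$ upper triangular Jordan block with eigenvalue one. The matrix $C$ is any matrix for which $(C,A)$ is detectable.

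\subsection*{Case I: a chain of $2m$ integrators}
Let $A=\Lambda_{2m}$ and $B=(e_2\ e_4\ \cdots\ e_{2m})$. Every $\pi_r$ equals $(z-1)^2$. Take $U=g=1$, $M=1$ and $T_r(p,s_1)=(-s_1-p,\ p)$. No states $\eta_{i,r}$ are needed, and the feedback in \eqref{prot} becomes
\[
u_{i,r}=-\chi_{i,2r-1}-2\chi_{i,2r},\qquad r=1,\dots,m.
\]
This solves Problem~\ref{p1}, so the bound $2m$ in Theorem~\ref{thm3}(a) is attained. For $m=1$ we recover the gain $(k_1,k_2)=(1,2)$ of \cite[Remark~3]{source}, now without a selected root.

\subsection*{Case II: integrators in $m$ dimensions}
Let $A=\Lambda_d\otimes I_m$ and $B=e_d\otimes I_m$. The agents of \cite{source} have $d=2$. Every ordering gives $\pi_r=(z-1)^d$. Hence Problem~\ref{p1} is solvable if and only if $d\le2$, and Problem~\ref{p2} if and only if $d=1$. No linear coupling between the axes and no additional protocol states can change this.

\subsection*{Case III: a triple integrator with two inputs}
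Let $A=\Lambda_3$. For $B=(e_2\ e_3)$ we have $\pi_1=(z-1)^2$ and $\pi_2=z-1$, so Problem~\ref{p1} is solvable. Now let $b_1=e_3$ and $b_2=e_2+\frac12e_3$. The range of $B$ is unchanged, but both orderings have $\pi_1=(z-1)^3$, so Problem~\ref{p1} is not solvable.

The second agent can nevertheless be synchronized linearly if all characteristics are known to equal $\sat$. Keep the first two equations of \eqref{prot}, so that $\hat x_i$ decays exponentially, and set $u_{i,1}=-\chi_{i,3}$. For large $k$,
\[
|\chi_{i,3}(k+1)|\le\max\big(|\chi_{i,3}(k)|-1,\,0\big)+\tfrac34 .
\]
Thus $v_{i,1}=u_{i,1}$ after finitely many steps, and
\[
\chi_i(k+1)=(A-e_3e_3\T)\chi_i(k)+b_2v_{i,2}(k)+d(k)
\]
with $d$ exponentially decaying. The matrix $A-e_3e_3\T$ has eigenvalues $1,1,0$. Its left eigenvectors for $1$ are the multiples of $(0,1,1)$, which is not orthogonal to $b_2$. This single-input pair is therefore stabilizable, with $\pi_1=(z-1)^2$. Designing $u_{i,2}$ for it as in Section~3 gives $\chi_i\to0$, and hence synchronization.

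\section{Conclusion}

For actuators with unknown monotone characteristics, we have related the existence of a scale-free linear protocol to the way the unit-circle modes are distributed over the inputs. Each input can take on a root of unity twice and any other unit-circle eigenvalue once. For input matrices of full column rank, this condition is exact when at most one conjugate pair is oversized, and so for all integrator agents. With time-varying efficiencies each input can take on every eigenvalue only once, and that condition is exact for every Jordan structure.

Two cases are not settled here. The first is Problem~\ref{p1} for agents with several oversized pairs that each have an admissible ordering but have no common one. The second is the characterization for an exactly known saturation, where Case~III shows that strictly more agents can be synchronized.

\end{document}
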